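# PREDICTION GAMES WITH MANY CLASSES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Breiman[1999] bounded the generalization error of a combination of classifiers in terms of top(**c**), its largest weighted error on the training set. This controls misclassification only if the true class always holds an absolute majority. We replace top(**c**) by the smallest plurality margin $\theta$ and determine the cost of having $J$ classes. For predictors of VC-dimension $d$ and $N$ instances, every combination has error at most of order
$$\frac{d}{N\theta^2}\log\Big(e+\frac{N\theta^2}{d}\Big)+\frac{d\log J}{N\theta}.$$
In earlier bounds the dependence on $J$ multiplies $\theta^{-2}$. The second term cannot be reduced, even for combinations that maximize the margin, and a vote among such combinations does not reduce it. Averaging their weights over random half samples does. It gives one combination with error of order $d/(N\theta^2)$ for any number of classes, which is the best possible rate.

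## 1. Introduction

A weighted vote among classifiers is right whenever the true class gets more weight than each rival. With two classes this takes more than half the weight. With many classes a small share can be enough, because the wrong votes may scatter.

Let $\{h_m\}$ be $M$ predictors taking values in a set of $J\ge2$ labels. The training set $T$ consists of $N$ independent instances $\mathbf z_n=(y_n,\mathbf x_n)$ from a distribution $P$, and $\mathbf Z$ is a fresh instance. For non-negative weights $\mathbf c$ summing to one, the vote for label $a$ and the margin at $\mathbf z=(y,\mathbf x)$ are
$$v_{\mathbf c}(\mathbf x,a)=\sum_m c_mI(h_m(\mathbf x)=a),\qquad mg(\mathbf z,\mathbf c)=v_{\mathbf c}(\mathbf x,y)-\max_{a\ne y}v_{\mathbf c}(\mathbf x,a).$$
Let $d\ge1$ bound the VC-dimension of the error sets $e_m=\{(y,\mathbf x):h_m(\mathbf x)\ne y\}$. This dimension, also called the graph dimension, is at most $\log_2M$. None of our bounds involves $M$. The letter $C$ denotes universal constants, which may change from line to line.

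Our question is: *if all training margins are at least $\theta$, how large can the generalization error $P(mg(\mathbf Z,\mathbf c)\le0)$ be, and how small can a good choice of $\mathbf c$ make it?*

### 1.1 Background

Put $er(\mathbf z,\mathbf c)=1-v_{\mathbf c}(\mathbf x,y)$ and $top(\mathbf c)=\max_ner(\mathbf z_n,\mathbf c)$. Up to constants, Theorem 6.1 of Breiman[1999] says that with probability $1-\delta$, for all $\mathbf c$ and all $\Delta\ge\sqrt{8/M}$,
$$P(er(\mathbf Z,\mathbf c)\ge top(\mathbf c)+\Delta)\le\frac CN\Big(\frac{\log M\log N}{\Delta^2}+\log\frac1\delta\Big).\tag{1.1}$$
This yields a bound on the generalization error when $top(\mathbf c)<1/2$.

For two classes the bound was refined by Gao and Zhou[2013], Høgsgaard and Larsen[2025], and Larsen and Schalburg[2025]. Høgsgaard[2026] showed that combinations with all training margins above $\theta$ have error at most
$$\frac CN\Big(\frac d{\theta^2}\log\Big(e+\frac{N\theta^2}d\Big)+\log\frac1\delta\Big).\tag{1.2}$$
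This matches lower bounds (Grønlund et al.[2019], Høgsgaard, Larsen and Ritzert[2023]) when $\theta$ is small, $d\ge C\log(1/\theta)$ and $Cd/\theta^2\le N\le\exp\exp(d/C)$.

The first logarithm in (1.2) disappears if combinations are fitted to subsamples and their predictions are put to a second vote (Larsen and Ritzert[2022], Larsen[2023], da Cunha, Larsen and Zou[2026]). Da Cunha, Larsen and Ritzert[2024] asked whether the second vote can be avoided.

Less is known for plurality margins. The $J$-class bound of Schapire et al.[1998] has order $(d\log^2(NJ/d)/(N\theta^2))^{1/2}$. Rademacher bounds carry a factor that is quadratic in $J$ (Koltchinskii and Panchenko[2002]), linear (Kuznetsov et al.[2014]), or, for suitable linear classes, logarithmic (Lei et al.[2019]). In each, the cost of the classes multiplies the full cost of the margin.

Bounds free of $J$ exist in other settings. Brukhim et al.[2023] obtain one, with logarithmic factors, for a method that repeatedly shortens lists of labels. Asilis et al.[2025] obtain the rate $d/N$ when a single predictor is perfect, which is the case $\theta=1$.

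### 1.2 Outline of Results

Section 2 describes the game whose value is the best attainable minimum margin.

Section 3 gives a bound valid for all combinations. The number of classes enters only through an added term $d\log J/(N\theta)$. So the two-class rate (1.2) persists until $J$ is exponential in $1/\theta$.

Section 4 shows that this term is necessary. With $d$ and $\theta$ fixed and enough classes, a margin-maximizing combination can have error 1/4 however large $N$ is. So can every second vote among the combinations fitted to subsamples.

Section 5 shows that averaging the weight vectors removes both the dependence on $J$ and the logarithm in (1.2). Section 6 has closing remarks. The upper bounds are proved in the Appendices.

## 2. The Game with J Classes

**Definition 2.1** *Player I picks an instance $\mathbf z_n$ and a label $a\ne y_n$. Player II picks $\mathbf c$ and receives $v_{\mathbf c}(\mathbf x_n,y_n)-v_{\mathbf c}(\mathbf x_n,a)$. Set*
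$$bot(\mathbf c)=\min_nmg(\mathbf z_n,\mathbf c),\qquad\theta^*=\max_{\mathbf c}bot(\mathbf c).$$

This game is studied in Mukherjee and Schapire[2013]. Arcing on the pairs $(n,a)$ with multiplicative weights comes within $\eta$ of its value $\theta^*$ in $O(\eta^{-2}\log(NJ))$ steps (Freund and Schapire[1996]). We always have $bot(\mathbf c)\ge1-2top(\mathbf c)$, and $bot(\mathbf c)$ can be positive while $top(\mathbf c)$ is near one.

**Definition 2.2** *A fitting rule assigns to each $A\subset\{1,\dots,N\}$ a weight vector $\mathbf c_A$ that is a measurable function of the instances $\mathbf z_n$, $n\in A$. Put $\theta_A=\min_{n\in A}mg(\mathbf z_n,\mathbf c_A)$, with $\theta_\emptyset=1$.*

The proofs divide a shortfall in the margin among the labels responsible for it.

**Definition 2.3** *For $\xi=(\mathbf c,\theta)$ with $|\theta|\le1$, the deficits at $\mathbf z=(y,\mathbf x)$ are*
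$$w_\xi(\mathbf z,y)=(\theta-v_{\mathbf c}(\mathbf x,y))^+,\qquad w_\xi(\mathbf z,a)=\big(v_{\mathbf c}(\mathbf x,a)-(v_{\mathbf c}(\mathbf x,y)-\theta)^+\big)^+\quad(a\ne y).$$

Deficits lie in $[0,1]$, and all of them vanish when $mg(\mathbf z,\mathbf c)\ge\theta$. Considering the two signs of $v_{\mathbf c}(\mathbf x,y)-\theta$ gives
$$\theta-v_{\mathbf c}(\mathbf x,y)+v_{\mathbf c}(\mathbf x,a)\le w_\xi(\mathbf z,y)+w_\xi(\mathbf z,a)\qquad(a\ne y).\tag{2.1}$$
Also,
$$w_\xi(\mathbf z,a)\le v_{\mathbf c}(\mathbf x,a)\quad(a\ne y),\qquad\text{so that}\qquad\sum_aw_\xi(\mathbf z,a)\le2.\tag{2.2}$$

## 3. A Bound for All Combinations

**Theorem 3.1** *With probability at least $1-\delta$ over $T$, for every $\mathbf c$ and every $0<\Delta\le2$,*
$$P(mg(\mathbf Z,\mathbf c)\le bot(\mathbf c)-\Delta)\le\frac CN\Big(\frac d{\Delta^2}\log\Big(e+\frac{N\Delta^2}d\Big)+\frac{d\log J}\Delta+\log\frac1\delta\Big).\tag{3.1}$$

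Proof. See Appendix C.

When $bot(\mathbf c)>0$, taking $\Delta=bot(\mathbf c)$ bounds the generalization error, whatever the value of $top(\mathbf c)$.

The two powers of $\Delta$ have different sources. About $\Delta^{-2}$ predictors drawn from $\mathbf c$ are needed to measure a vote to accuracy $\Delta$. Only about $\Delta^{-1}$ are needed to name a rival whose vote matters, and only the naming costs $\log J$.

The theorem also covers the quantity in (1.1). Treat $\mathbf z$ as the input, give it the label "right", and let the $m$th predictor report whether $h_m$ is right or wrong at $\mathbf z$. This is a two-class problem with the same $d$ and with margin $1-2er(\mathbf z,\mathbf c)$. Hence, for every $J$, the left side of (1.1) is bounded by (1.2) with $\Delta$ in place of $\theta$.

## 4. The Cost of the Classes Is Real

A two-class problem is also a $J$-class problem. So the terms that (3.1) shares with (1.2) are sharp in the range given in Section 1.1. We now treat the remaining term. The use of labels that name subsets of the inputs comes from Daniely et al.[2015].

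**Theorem 4.1** *Let $d\ge3$, let $\theta=1/(3r)$ for an integer $r\ge2$, and let $J\ge3/\theta$ and $N\ge(2/\theta)\log(4/\theta)$. There are predictors whose error sets have VC-dimension at most $d$, a distribution $P$, and a fitting rule with all $\theta_A\ge\theta$, such that with probability at least 1/2:*

*i) the fit $\mathbf c$ to the whole of $T$ has $bot(\mathbf c)=\theta^*=\theta$;*

*ii) all the $\mathbf c_A$ have margin $-\theta$ on a common set of probability at least*
$$\min\Big(\frac14,\ \frac{d\log_2J}{720\,N\theta}\Big).$$

Proof. Put $R=3r$, $k=d-2$ and $b=\lfloor\log_2J\rfloor-3$. The inputs are $R$ anchors, indexed modulo $R$, and $u=rkb$ ordinary points. The ordinary points form $r$ groups, indexed modulo $r$. Each group has $k$ blocks, and each block is a copy of $\{1,\dots,b\}$. Since $k\ge d/3$ and $b\ge(\log_2J)/5$, we have $u\ge d\log_2J/(45\theta)$. The true label is always 0.

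*The predictors.* There are $R$ types, indexed modulo $R$, and each group owns three of them. The labels are 0, one name for each type, and the pairs $(E,s)$ with $E\subset\{1,\dots,b\}$ and $s\in\{0,1,2,3\}$. Their number is $1+R+2^{b+2}\le J$. A predictor consists of a type and subsets $E_1,\dots,E_k$ of $\{1,\dots,b\}$. It votes as follows.

- At a point $x$ in block $i$ of its own group, it votes $(E_i,0)$ if $x\in E_i$. Otherwise it votes $(E_i,s)$, where $s\in\{1,2,3\}$ is the position of its type in the group.
- At the points of group $g$, the first two types of group $g+1$ vote 0.
- At anchor $j$, types $j+1$ and $j+2$ vote 0.
- In all other cases it votes the name of its type.

*The dimension.* Suppose a non-empty set $S$ of pairs (label, input) is shattered. Some predictor $h^*$, with subsets $E_i^*$, agrees with every pair in $S$. The inputs where another predictor agrees with $h^*$ are determined by its type and by $\{i:E_i=E_i^*\}$. At most three types can agree with the first pair in $S$. Hence $2^{|S|-1}\le3\cdot2^k$, and $|S|\le d$.

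*The fitting rule.* For each type, let $E_i$ consist of the points in block $i$ of its group that do not occur in the subsample $A$. Give these $R$ predictors equal weight. The true label receives $2/R$ everywhere. At anchors and at points of the subsample the strongest rival receives $1/R$. At all other points it receives $3/R$.

*The distribution.* Give mass $1/(8N)$ to each of $u'=\min(u,4N)$ ordinary points, and divide the rest equally among the anchors. By Markov's inequality, $T$ contains more than $u'/2$ of these points with probability at most 1/4. It misses an anchor with probability at most $Re^{-N/(2R)}\le1/4$. Suppose neither happens. The unseen ordinary points have mass at least $u'/(16N)$, which proves ii).

If a combination gives total weight $p_j$ to type $j$, its margin at anchor $j$ is at most $p_{j+1}+p_{j+2}-p_j$. These numbers average to $1/R$, which proves i). ∎

By ii), any method that returns at each input one of the labels predicted by the $\mathbf c_A$ has the same lower bound on its error. This includes the second vote that is optimal for two classes.

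## 5. Bagging the Weights

In the example, a rival wins in every fit, but it is usually a different rival in different fits. The true class collects its modest vote each time. A second vote loses this information. Applying bagging (Breiman[1996]) to the weights keeps it.

**Definition 5.1** *Given a fitting rule, put*
$$\bar{\mathbf c}=2^{-N}\sum_A\mathbf c_A,\qquad\bar\theta=2^{-N}\sum_A\theta_A.$$

**Theorem 5.2** *For any $J$ and any fitting rule, with probability at least $1-\delta$ over $T$, for every $0<\Delta\le2$,*
$$P(mg(\mathbf Z,\bar{\mathbf c})\le\bar\theta-\Delta)\le\frac CN\Big(\frac d{\Delta^2}+\log\frac1\delta\Big).\tag{5.1}$$

Proof. See Appendix D.

The averaging requires no knowledge of $d$, $\Delta$ or $\delta$. If the rule maximizes the minimum margin on each subsample, then $\bar\theta\ge\theta^*$. Whenever $\theta^*>0$ we get
$$P(mg(\mathbf Z,\bar{\mathbf c})\le0)\le\frac CN\Big(\frac d{(\theta^*)^2}+\log\frac1\delta\Big).\tag{5.2}$$
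If the rule minimizes top instead, the recoding in Section 3 bounds $P(er(\mathbf Z,\bar{\mathbf c})\ge\min_{\mathbf c}top(\mathbf c)+\Delta)$ by the right side of (5.1).

No method has a better order than (5.2). For $2^{-d}<\gamma<1/80$, Theorem 2 of Larsen and Ritzert[2022] gives two-class problems with $\theta^*\ge2\gamma$ on which any method needs order $(d/\gamma^2+\log(1/\delta))/\varepsilon$ instances to reach error $\varepsilon$ with probability $1-\delta$.

A moderate number of subsamples suffices.

**Corollary 5.3** *Fix $\Delta$. Replace the averages in Definition 5.1 by averages over $K\ge3\Delta^{-1}\log(22N/(\Delta\delta))$ independent uniform subsets. Then (5.1) holds for this $\Delta$ with probability at least $1-2\delta$.*

Proof. See Appendix D.

## 6. Remarks

Breiman's experiments suggested that margins and VC-dimension do not determine the generalization error. With many classes this happens in a strong form. In the example of Section 4, keep $d$ and $\theta$ fixed and let $J$ grow exponentially in $N$. An optimal strategy for the game then has error at least 1/4 with probability at least 1/2, while the bagged version of the same rule has error $O(1/N)$. The example concerns one optimal strategy, and others may do better.

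Our constants are large, so the theorems describe orders of magnitude only. They also concern only the minimum margin. We have not determined the sharp $J$-class bound when a fraction of the training margins is allowed to be small.

## Appendix A. Covering the Largest Deficit

Two standard facts about a family of sets of VC-dimension at most $d$ are used in the Appendices.

- *Sauer's lemma.* The family has at most $(e(1+p/d))^d$ traces on $p$ points.
- *Haussler[1995].* For any probability $\nu$ and $0<\zeta\le1$, there is a subfamily of at most $e(d+1)(2e/\zeta)^d$ sets such that every set of the family differs from one of them in $\nu$-measure at most $\zeta$.

Let $(\Omega,\mu)$ be a probability space in which each $\omega$ carries an instance $\mathbf z=(y,\mathbf x)$ and a *list* $\Lambda(\omega)$ of at most $L$ labels, $L\ge1$. With the maximum over an empty list taken as zero, define
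$$W_\xi(\omega)=\max_{a\in\Lambda(\omega)}w_\xi(\mathbf z,a).$$

**Lemma A.1** *For $0<\varepsilon\le1$, the functions $W_\xi$ have an $\varepsilon$-net in $L_4(\mu)$ whose size has logarithm at most $Cd(\varepsilon^{-2}+\varepsilon^{-1}\log L)$.*

We sample from $\mathbf c$, as in Maurey's method and in Schapire et al.[1998]. Doing so at several resolutions is familiar from entropy bounds for convex hulls (van der Vaart and Wellner[1996], Section 2.6). Here the list of labels grows along with the resolution. Short lists formed from the outputs of a few predictors also appear in Brukhim et al.[2023].

Proof. The function $W_\xi$ is 1-Lipschitz in each of three quantities: $\theta$, the vote for $y$, and the largest vote in $\Lambda\setminus\{y\}$. The first can be put on a grid. The other two have the form
$$V_{\mathbf c}(\omega)=\max_{a\in\Lambda(\omega)}v_{\mathbf c}(\mathbf x,a)$$
for suitable lists. So it suffices to find a $C\varepsilon$-net of the stated size for the $V_{\mathbf c}$, and then rescale $\varepsilon$.

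Write
$$h^\Lambda(\omega,a)=I(h(\mathbf x)=a,\ a\in\Lambda(\omega)),\qquad\|F\|^4=\int\sum_aF(\omega,a)^4\,d\mu.$$
Then $V_{\mathbf c}=\max_a\sum_mc_mh_m^\Lambda(\cdot,a)$. The $L_4(\mu)$ distance between $\max_aF$ and $\max_aF'$ is at most $\|F-F'\|$.

For lists $\Lambda'$ of size at most $k$, the quantity $\|h^{\Lambda'}-g^{\Lambda'}\|^4$ is the measure of the symmetric difference of two error sets, under a measure of total mass at most $k$. Haussler's theorem therefore gives a map $\pi$ from predictors to predictors with
$$\|h^{\Lambda'}-(\pi h)^{\Lambda'}\|^4\le\zeta\ \text{ for all }h,\qquad\log|\mathrm{range}(\pi)|\le Cd\log(2k/\zeta).\tag{A.1}$$
Apply this to $\Lambda$ with $\zeta=\varepsilon^4$, and move the weight of each $h$ to $\pi h$. This changes $V_{\mathbf c}$ by at most $\varepsilon$. We may thus assume that $\mathbf c$ is supported on a fixed set of at most $\exp(Cd\log(2L/\varepsilon))$ predictors.

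*Shortening the lists.* Choose $r$ with $1/\varepsilon\le2^r<2/\varepsilon$. Draw $g_1,\dots,g_{2^r}$ independently from $\mathbf c$ and put
$$\Lambda_j(\omega)=\Lambda(\omega)\cap\{g_i(\mathbf x):i\le2^j\},\qquad0\le j\le r.$$
At each $\omega$, a fixed label attaining $V=V_{\mathbf c}(\omega)$ is missing from $\Lambda_r$ with probability $(1-V)^{2^r}$. Replacing $\Lambda$ by $\Lambda_r$ therefore causes an error whose expected fourth power is at most $V^4e^{-2^rV}\le5\varepsilon^4$.

*Splitting the predictors.* Let $\pi_j$ be the map (A.1) for $\Lambda_j$ and $\zeta=16^{-j}$. It depends on $\mathbf c$ only through the $g_i$. Put
$$h^{(j)}=(\pi_jh)^{\Lambda_j},\qquad h^{(-1)}=0,\qquad D_j(h)=h^{(j)}-h^{(j-1)},\qquad\bar D_j=\sum_mc_mD_j(h_m).$$
Given the $g_i$, the function $D_j(h)$ has at most $\exp(Cd(j+1))$ possible values. Also $\sum_{j\le r}\bar D_j$ is within $2^{-r}\le\varepsilon$ of $\sum_mc_mh_m^{\Lambda_r}$.

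The entries of $D_j(h)$ are $0$ or $\pm1$. Their second moments under $\mathbf c$ are $s_j=\sum_mc_m|D_j(h_m)|$, and $\sum_as_j(\omega,a)\le2$. For $j\ge1$,
$$|D_j(h)|\le|h^{(j)}-h^{\Lambda_j}|+|h^{(j-1)}-h^{\Lambda_{j-1}}|+h^{\Lambda\setminus\Lambda_{j-1}}.$$
Hence
$$s_j\le\rho_j+v_{\mathbf c}(\mathbf x,a)I(a\in\Lambda\setminus\Lambda_{j-1}),$$
where $0\le\rho_j\le2$ and $\int\sum_a\rho_j\,d\mu\le17\cdot16^{-j}$. Any probability vector $(v_a)$ satisfies $\sum_av_a^2(1-v_a)^{2^{j-1}}\le2^{1-j}$. Taking expectations over the $g_i$, we obtain
$$E\int\sum_as_j^2\,d\mu\le C2^{-j}.\tag{A.2}$$
This also holds for $j=0$.

*Sampling the pieces.* Let $F_j$ be the average of $D_j(h)$ over $K_j=\lceil\varepsilon^{-2}2^{-j/4}\rceil$ new independent draws from $\mathbf c$. An average of $K$ independent copies of a variable in $[-1,1]$ with second moment $s$ has fourth central moment at most $3s^2/K^2+4s/K^3$. By (A.2) and $\varepsilon\le2^{1-j}$,
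$$E\|F_j-\bar D_j\|^4\le C2^{-j}K_j^{-2}+8K_j^{-3}\le C\varepsilon^42^{-j/2}.$$
The fourth roots sum to at most $C\varepsilon$. By Minkowski's inequality, some outcome of the draws makes $\max_a\sum_jF_j(\cdot,a)$ lie within $C\varepsilon$ of $V_{\mathbf c}$.

This function is determined by the $g_i$ and the sampled values of the $D_j$. The logarithm of the number of possibilities is at most
$$C2^rd\log(2L/\varepsilon)+Cd\sum_{j\le r}(j+1)K_j\le Cd(\varepsilon^{-1}\log L+\varepsilon^{-2}).\qquad∎$$

## Appendix B. Deficits Outside the Subsample

The overlap of two error regions is central in Simon[2015], Hanneke[2016] and Aden-Ali et al.[2024]. Hanneke and Shaeiri[2026] use a count related to the first lemma below for randomly omitted instances. The second lemma is where the number of classes drops out.

Call a family $\mathcal E$ of subsets of a finite set *$\lambda$-large* if it contains at least the fraction $e^{-\lambda}$ of all subsets.

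**Lemma B.1** *Let each $i\in\{1,\dots,n\}$ carry an instance and a list of at most $L$ labels. Suppose that for every $A\subset\{1,\dots,n\}$ we are given $\xi_A$ such that $W_{\xi_A}$ vanishes on $A$. Draw $A$ uniformly from a $\lambda$-large family, let $0<t\le1$, and put $s_i=\Pr(W_{\xi_A}(i)>t)$. Then*
$$\sum_is_i^{7/4}\le C(D+\lambda),\qquad D=\frac d{t^2}+\frac{d\log L}t.$$

Proof. Fix $0<\beta\le1$ for which $S=\{i:s_i\ge\beta\}$ is non-empty. Apply Lemma A.1 with $\mu$ uniform on $S$ and $\varepsilon=(t/2)(\beta/4)^{1/4}$. The net has at most $\exp(CD\beta^{-1/2})$ elements.

Let $g_A$ be a net element within $\varepsilon$ of $W_{\xi_A}$. Call $i\in S$ exceptional if the two differ at $i$ by at least $t/2$. At most $\beta|S|/4$ points are exceptional.

Put $F_A=\{i\in S:g_A(i)>t/2\}$. Every point of $F_A\cap A$ is exceptional. Every point of $S$ with $W_{\xi_A}>t$ lies outside $A$, and lies in $F_A$ unless it is exceptional. So the variable
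$$X=|F_A\setminus A|\log(3/2)-|F_A\cap A|\log2$$
satisfies
$$EX\ge\big(\log(3/2)-\tfrac14\log2\big)\beta|S|\ge\beta|S|/5.$$

For a fixed set $F$, the average of $(3/2)^{|F\setminus A|}(1/2)^{|F\cap A|}$ over all subsets $A$ equals one. Summing over the net gives $Ee^X\le\exp(\lambda+CD\beta^{-1/2})$. Jensen's inequality now yields
$$\#\{i:s_i\ge\beta\}\le C(D+\lambda)\beta^{-3/2}.$$
Multiply by $\frac74\beta^{3/4}$ and integrate over $(0,1]$. ∎

For a fitting rule, write $w_A$ for the deficits of $(\mathbf c_A,\theta_A)$. Define the set where two fits have a deficit at the same label:
$$G_t(A,A')=\{\mathbf z:\ w_A(\mathbf z,a)>t\text{ and }w_{A'}(\mathbf z,a)>t\text{ for some }a\}.$$

**Lemma B.2** *Fix $T$ and $0<t\le1$. If $A,A'$ are independent and uniform on a $\lambda$-large family, then*
$$E\,\#\{n:\mathbf z_n\in G_t(A,A')\}\le C(d/t^2+\lambda).$$

Proof. Call $a$ active at $n$ if $w_A(\mathbf z_n,a)>t$, and let $p(n,a)$ be the probability of this. By (2.2), at most $2/t$ labels are active at once, so $\sum_ap(n,a)\le2/t$. Sort the labels with $p(n,a)>0$ into the lists
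$$\Lambda_0(n)=\{a:p(n,a)>t/2\},\qquad\Lambda_j(n)=\{a:2^{-j-1}t<p(n,a)\le2^{-j}t\}\quad(j\ge1).$$
Then $|\Lambda_j(n)|\le2^{j+2}/t^2$. Let $s_{jn}$ be the probability that some label of $\Lambda_j(n)$ is active at $n$. Lemma B.1 and $\log(1/t)\le1/t$ give
$$\sum_ns_{jn}^{7/4}\le C(j+1)(d/t^2+\lambda).$$

Consider the probability that some label of $\Lambda_j(n)$ is active for both $A$ and $A'$. It is at most $s_{jn}^2$. It is also at most $2^{1-j}s_{jn}$. This is trivial for $j=0$. For $j\ge1$, each of the at most $2/t$ labels of $\Lambda_j(n)$ active for $A$ is active for $A'$ with probability at most $2^{-j}t$.

A weighted geometric mean of the two bounds is $2^{(1-j)/4}s_{jn}^{7/4}$. Sum this over $n$ and $j$. ∎

## Appendix C. Proof of Theorem 3.1

We use the ghost sample of Høgsgaard[2026], in which every added instance is required to be bad, after first passing to short lists.

Fix $t=2^{-i}$ with $i\ge1$, put $k=1/t$, and let $q$ be a positive integer chosen below. Call $T$ bad if some $\xi=(\mathbf c,\theta)$ has all deficits zero on $T$ and
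$$P(\max_aw_\xi(\mathbf Z,a)>t)>2eq/N.$$
This is impossible if $q>N$, so assume $q\le N$.

Given such a $\xi$, draw $g_1,\dots,g_k$ independently from $\mathbf c$ and use the lists
$$\Lambda(\mathbf z)=\{y,g_1(\mathbf x),\dots,g_k(\mathbf x)\}.$$
By (2.2), a label with deficit above $t$ is either $y$ or has vote above $t$. It is on the list with probability at least $1-1/e>1/2$. Hence some choice of $g_1,\dots,g_k$ has $P(W_\xi>t)\ge eq/N$.

Add $q$ independent instances to $T$. Let $\mathcal I$ be the family of $q$-subsets $I$ of the $N+q$ indices such that, for some $\xi$ and some $g_1,\dots,g_k$, we have $W_\xi>t$ on $I$ and $W_\xi=0$ off $I$. Given a bad $T$, the added indices form a member of $\mathcal I$ with probability at least $(eq/N)^q$. By exchangeability,
$$\Pr(T\text{ bad})\,(eq/N)^q\le E|\mathcal I|\Big/\binom{N+q}q\le(q/N)^qE|\mathcal I|.\tag{C.1}$$

It remains to count $\mathcal I$. The labels a predictor gives to the pooled sample are determined by the trace of its error set on at most $2NJ$ pairs. So there are at most $(e(1+2NJ/d))^{dk}$ systems of lists on that sample.

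Fix one system, and suppose the members of $\mathcal I$ arising from it shatter a set $S$. For every $A\subset S$ there is then a $\xi_A$ with $W_{\xi_A}=0$ on $A$ and $W_{\xi_A}>t$ on $S\setminus A$. Lemma B.1 applies with $\lambda=0$, $L=k+1$ and all $s_i=1/2$. It gives $|S|\le Cd/t^2$. A second use of Sauer's lemma yields
$$\log|\mathcal I|\le\frac dt\log\Big(e\Big(1+\frac{2NJ}d\Big)\Big)+\frac{Cd}{t^2}\log\Big(e+\frac{Nt^2}d\Big).$$
Since $1+2NJ/d\le Jt^{-2}(1+2Nt^2/d)$, this is at most
$$\Gamma=C\Big(\frac d{t^2}\log\Big(e+\frac{Nt^2}d\Big)+\frac{d\log J}t\Big).$$

Take $q=\lceil\Gamma+i+\log(1/\delta)\rceil$. By (C.1), $T$ is bad with probability at most $\delta e^{-i}$. With probability at least $1-\delta$ it is bad for no $i$.

Given $\mathbf c$ and $\Delta$, take $\theta=bot(\mathbf c)$ and $\Delta/4\le t<\Delta/2$. All deficits vanish on $T$. By (2.1), any $\mathbf z$ with $mg(\mathbf z,\mathbf c)\le\theta-\Delta$ has a deficit above $t$. These $\mathbf z$ have probability at most $2eq/N$. Since $i\le1/t$, this is (3.1). ∎

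## Appendix D. Proof of Theorem 5.2

If $\bar{\mathbf c}$ fails on a large set, we will find pairs of subsamples whose sets $G_t$ cover half of it but contain few training instances. This would be unlikely if part of $T$ had been held out from all of those subsamples. The following lemma lets us hold out such a part at a controlled cost. It is an inequality of reverse hypercontractive type (see Mossel et al.[2013]), with an exponent that does not depend on the number of sets.

**Lemma D.1** *Let $p_1,\dots,p_n$ be independent and equal to $0,\frac12,1$ with probabilities $\frac14,\frac12,\frac14$. Given these, let $X_1,\dots,X_K\in\{0,1\}^n$ have all coordinates independent, with $\Pr(X_{li}=1)=p_i$. Then for any $\mathcal F_1,\dots,\mathcal F_K\subset\{0,1\}^n$,*
$$\Pr(X_l\in\mathcal F_l\text{ for all }l)\ge\prod_l(2^{-n}|\mathcal F_l|)^2.$$

Proof. We show that for non-negative functions $f_l$,
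$$E\prod_lf_l(X_l)\ge\prod_l\Big(2^{-n}\sum_x\sqrt{f_l(x)}\Big)^2.$$
Let $n=1$, and let $\alpha_l\ge\gamma_l$ be the arithmetic and geometric means of $f_l(0)$ and $f_l(1)$. The left side is
$$\tfrac14\prod f_l(0)+\tfrac14\prod f_l(1)+\tfrac12\prod\alpha_l\ \ge\ \tfrac12\prod\gamma_l+\tfrac12\prod\alpha_l\ \ge\ \prod\frac{\alpha_l+\gamma_l}2.$$
For the last step, write $\alpha_l=u_l+v_l$ and $\gamma_l=u_l-v_l$ with $u_l,v_l\ge0$, and expand. The final product is the required right side.

For general $n$, the columns $(X_{1i},\dots,X_{Ki})$ are independent. Condition on the first $n-1$ columns and apply the case just proved to the last. Then use induction on the functions $\big(\frac12\sqrt{f_l(\cdot,0)}+\frac12\sqrt{f_l(\cdot,1)}\big)^2$. ∎

**Proposition D.2** *Let $0<\tau\le1$ and $q\ge d/\tau^2$, and put*
$$B_\tau=\Big\{\mathbf z:\ \max_a2^{-N}\sum_Aw_A(\mathbf z,a)\ge2\tau\Big\}.$$
*Then $P(B_\tau)\le Cq/N$ with probability at least $1-e^{-q}$ over $T$.*

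Proof. Use the scales $t_j=2^j\tau$, for all $j\ge0$ with $t_j\le1$. Create $3\cdot2^j$ *slots* at scale $j$, and let $j(l)$ be the scale of slot $l$. The slots do not depend on $T$. We have
$$\#\{\text{slots}\}\le\sum_l d/t_{j(l)}^2\le\sum_j3\cdot2^j\,q4^{-j}\le6q.\tag{D.1}$$
To a collection $\mathbf A=(A_l,A_l')_l$ of pairs of subsets, one pair for each slot, attach the set
$$G(\mathbf A)=\bigcup_lG_{t_{j(l)}/2}(A_l,A_l').$$

*Step 1: cells.* Fix $T$ with $P(B_\tau)>0$, and let $\mu$ be $P$ conditioned on $B_\tau$. For $\mathbf z\in B_\tau$ let $a(\mathbf z)$ be the first label attaining the maximum, and put $f_A(\mathbf z)=w_A(\mathbf z,a(\mathbf z))$. Every $w\in[0,1]$ satisfies $w\le\tau+\sum_jt_jI(w>t_j)$. Hence, for a uniform subset $A$,
$$\sum_j2^j\Pr(f_A(\mathbf z)>t_j)\ge1\qquad(\mathbf z\in B_\tau).\tag{D.2}$$

Put $\eta_j=2^{-3j/2}/128$. Apply Lemma A.1 with the lists $\{a(\mathbf z)\}$ and radius $(t_j/4)\eta_j^{1/4}$. Assign each $f_A$ to a net element within this radius. The two differ by $t_j/4$ or more on a set of $\mu$-measure at most $\eta_j$. The assignment divides the subsets $A$ into *cells* of scale $j$, and the logarithm of the number of cells is at most
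$$Cd\,t_j^{-2}\eta_j^{-1/2}\le Cq2^{-5j/4}.$$

*Step 2: one cell for each slot.* Draw independent uniform subsets $A_l^*$. Let $\mathcal E_l$ be the cell of scale $j(l)$ containing $A_l^*$, and let $e^{-\lambda_l}$ be the fraction of all subsets that lie in it. Put
$$U=\bigcup_l\{f_{A_l^*}>t_{j(l)}\}.$$
By (D.2), each $\mathbf z\in B_\tau$ is outside $U$ with probability at most $e^{-3}$. So $\mu(U)<3/4$ with probability less than 1/5.

The mean of $\lambda_l$ is the entropy of the partition into cells, which is at most the logarithm of their number. Therefore
$$E\sum_l\lambda_l\le\sum_j3\cdot2^j\,Cq2^{-5j/4}\le Cq.$$
By Markov's inequality we can fix the $A_l^*$ so that $\mu(U)\ge3/4$ and $\sum_l\lambda_l\le Cq$.

Suppose $A_l,A_l'\in\mathcal E_l$ for every $l$. Outside a set of measure $3\eta_{j(l)}$, both $f_{A_l}$ and $f_{A_l'}$ differ from $f_{A_l^*}$ by less than $t_{j(l)}/2$. Thus
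$$\mu(U\setminus G(\mathbf A))\le\sum_j9\cdot2^j\eta_j\le1/4,$$
and so $P(G(\mathbf A))\ge P(B_\tau)/2$.

*Step 3: few training instances are covered.* By Lemma B.2 and Markov's inequality, at least half the pairs $(A,A')\in\mathcal E_l\times\mathcal E_l$ have
$$\#\{n:\mathbf z_n\in G_{t_{j(l)}/2}(A,A')\}\le C(d/t_{j(l)}^2+\lambda_l).$$
Let $\mathcal F_l$ be the set of these pairs. By (D.1) and Step 2 there is a universal $C_1$ such that every $\mathbf A\in\prod_l\mathcal F_l$ satisfies
$$P(G(\mathbf A))\ge P(B_\tau)/2,\qquad\#\{n:\mathbf z_n\in G(\mathbf A)\}\le C_1q.\tag{D.3}$$

Identify a pair of subsets with a point of $\{0,1\}^{2N}$, and draw $\mathbf A$ as in Lemma D.1, independently of $T$. For every $T$ with $P(B_\tau)>0$, (D.3) holds with conditional probability at least
$$\prod_l\big(\tfrac12e^{-2\lambda_l}\big)^2\ge e^{-C_2q},\tag{D.4}$$
where $C_2$ is universal.

*Step 4: the held-out instances.* In this draw each index $n$ has two inclusion probabilities, one for the $A_l$ and one for the $A_l'$. Let $O$ be the set of indices for which both are zero. Indices enter $O$ independently with probability 1/16.

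Condition on $O$, on $\mathbf A$ and on the instances outside $O$. This determines $G(\mathbf A)$, while the instances in $O$ remain independent with distribution $P$. If $0<x\le1$ and $P(G(\mathbf A))\ge x/2$, the conditional mean of $2^{-\#\{n\in O:\,\mathbf z_n\in G(\mathbf A)\}}$ is at most $(1-x/4)^{|O|}$. Hence
$$\Pr\big(P(G(\mathbf A))\ge x/2,\ \#\{n:\mathbf z_n\in G(\mathbf A)\}\le C_1q\big)\le2^{C_1q}(1-x/64)^N.$$
By (D.3) and (D.4), the left side is at least $e^{-C_2q}\Pr(P(B_\tau)\ge x)$. Take $x=64(C_1+C_2+1)q/N$. If this exceeds one there is nothing to prove. ∎

**Proof of Theorem 5.2.** Apply the Proposition with $\tau=\sqrt{d/q}$ for every integer $q\ge d+\log(1/\delta)$. The failure probabilities sum to less than $\delta$.

Given $\Delta\le2$, take $q=\lceil16d/\Delta^2+\log(1/\delta)\rceil$, so that $\tau\le\Delta/4$. Suppose $mg(\mathbf z,\bar{\mathbf c})\le\bar\theta-\Delta$, and let $a$ be the strongest rival under $\bar{\mathbf c}$. Averaging (2.1) over $A$ shows that $y$ or $a$ has average deficit at least $\Delta/2$. So $\mathbf z\in B_\tau$, and (5.1) follows. ∎

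**Proof of Corollary 5.3.** Apply the Proposition with $\tau=\Delta/24$ and $q=d/\tau^2+\log(1/\delta)$. Fix $T$ and $\mathbf z\notin B_\tau$. The mean deficits $m_a=2^{-N}\sum_Aw_A(\mathbf z,a)$ are below $\Delta/12$ and sum to at most 2.

By (2.1), the sampled combination falls short by $\Delta$ at $\mathbf z$ only if some label has a sampled average deficit of at least $\Delta/2$. By Chernoff's bound, this has probability at most
$$\sum_a(2em_a/\Delta)^{K\Delta/2}\le(8e/\Delta)\,2^{-K\Delta/2}\le\delta/N.$$
Here we used $2em_a/\Delta\le1/2$ and $K\Delta/2\ge1$. By Markov's inequality, with probability at least $1-\delta$ over the subsets, such $\mathbf z$ have total mass at most $1/N$. Adding $P(B_\tau)$ gives (5.1). ∎
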